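\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{eg}{Example}
\numberwithin{equation}{section}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\title[Uniform value of controller-and-stopper games]{On the Uniform Value of Controller-and-Stopper Games with a Control-Dependent Stopping Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

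\begin{document}

\begin{abstract}
We study a zero-sum game of control and stopping for a possibly degenerate diffusion on a compact state space. The cost of stopping depends on the action that the controller is using at that moment, so the game contains the Big Match. The coefficients are Lipschitz, the costs are continuous, the actions satisfy a convexity condition, controls are taken in the weak sense, and the stopper randomizes. We show that the discounted game has a value, and characterize it as the unique viscosity solution of an Isaacs equation. Our main result is that, if the discounted and undiscounted lower values are equicontinuous, then the game has a uniform value: each player has one way of playing that is nearly optimal for all long horizons. The hypothesis holds for nonexpansive systems, for non-degenerate diffusions on the torus, and for filters of controlled finite-state Markov chains.
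\end{abstract}

\maketitle

\section{Introduction}
A controller steers a diffusion $X$ by choosing an action $\alpha_t$ at each time, and a stopper chooses a time $\tau$. Before $\tau$, the stopper pays the controller at the rate $f(X_t,\alpha_t)$. From $\tau$ on, she pays him forever at the rate $g(X_\tau,\alpha_\tau)$. With the discount rate $\lambda>0$, her normalized expected cost is
\begin{equation}\label{cost}
\E\left[\int_0^\tau\lambda e^{-\lambda t}f(X_t,\alpha_t)\,dt+e^{-\lambda\tau}g(X_\tau,\alpha_\tau)\right].
\end{equation}
We ask whether this game has a value, and how it should be played by patient players who know neither the discount rate nor the horizon.

Games of control and stopping go back to Maitra \& Sudderth \cite{MS} in discrete time, and to Karatzas \& Sudderth \cite{KS} for linear diffusions. Those games have no horizon, but also no running cost. The multi-dimensional theory was developed on a fixed horizon. Karatzas \& Zamfirescu \cite{KZ} treat control of the drift. Bayraktar \& Huang \cite{BH} allow a controlled and degenerate diffusion term, and identify the value through an obstacle problem. Path-dependent versions are due to Nutz \& Zhang \cite{NZ}, Bayraktar \& Yao \cite{BY} and Perninge \cite{Pe}. In all of these papers the cost of stopping does not depend on the action in force, and the stopper has no need to randomize.

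Dependence on the action changes the game. Suppose that there is only one state, that $\alpha_t\in[0,1]$, and that $f=1-\alpha_t$ and $g=\alpha_t$. This is the Big Match, solved in discrete time by Blackwell \& Ferguson \cite{BF}. In order to do well over all long horizons, the stopper has to randomize, at a rate that depends on the past actions of her opponent. This example led to the notion of a \emph{uniform value}: a number that each player can guarantee up to $\eps$, in all sufficiently long games, with a single strategy. Kohlberg \cite{Ko} proved its existence for absorbing games, and Mertens \& Neyman \cite{MN} for all stochastic games with finitely many states and actions. See \cite{MNR} for absorbing games with compact action sets, and \cite{Ne} for finite games in continuous time.

With a continuum of states there is a satisfactory theory for \emph{one} player. The uniform value exists for partially observed decision processes \cite{RSV}, and for nonexpansive dynamics in discrete time \cite{Re,RV,VZ} and in continuous time \cite{QR,BGQ}. For two players the corresponding statements are false. The discounted values need not even converge when the action sets are compact \cite{Vi}, or when the state is the players' common belief about a hidden finite chain \cite{Zi}. Positive results in discrete time concern special classes, such as recursive games \cite{LV}, which have no running cost, and acyclic gambling games \cite{LR}. For differential games, convergence of the discounted values is known under ergodicity conditions, which make the limit constant \cite{AB}, and for nonexpansive systems whose Hamiltonian is radially monotone \cite{CQ,BLZ}.

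In this paper, we show that the one-player theory survives the arrival of an adverse stopper. We work on a compact state space, with Lipschitz coefficients, continuous costs, weak controls, and the convexity condition \eqref{convex}. Theorem~\ref{thm:disc} states that the game \eqref{cost} has a value $V_\lambda$, which is the unique viscosity solution of
\begin{equation}\label{eq:intro}
\min_{a}\max\big\{-L^aw+\lambda(w-f(x,a)),\ w-g(x,a)\big\}=0.
\end{equation}
Here $L^a$ is the generator of $X$ under the action $a$. Let $V_0$ be the lower value for the long-run average cost. Our main result, Theorem~\ref{thm:main}, assumes in addition that $\{V_\lambda:0\le\lambda\le1\}$ is equicontinuous. It states that $V_\lambda\to V_0$ uniformly and that $V_0$ is the uniform value. It also identifies $V_0$ as the smallest supersolution of \eqref{eq:intro} with $\lambda=0$ that dominates what the controller can secure in a stationary regime; this is the game counterpart of a characterization of Renault \& Venel \cite{RV}. We verify equicontinuity for nonexpansive systems, for non-degenerate diffusions on the torus, for one-dimensional diffusions with nonincreasing drift, and for filters of controlled finite-state chains. No ergodicity is assumed, and the limit may depend on the initial state. To our knowledge, Theorem~\ref{thm:main} is new even when $g$ does not depend on the action.

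Our starting point is the observation of \cite{BH} that only the stopper needs strategies. As in that paper, the lower value is a supersolution (Proposition~\ref{prop:super}), it lies below the upper value by definition, and a comparison argument closes the gap. In place of the upper value we use the infimum of the smooth strict supersolutions (Proposition~\ref{prop:sub}), in the spirit of the stochastic Perron method \cite{BS}. The undiscounted game requires two further steps. For the controller, we separate the occupation measures from the set on which he would fall short, and use the resulting corrector to compare the equations for $\lambda>0$ and $\lambda=0$ (Proposition~\ref{prop:min}). For the stopper, we follow Mertens and Neyman in adjusting a fictitious discount rate to the costs paid so far. They rely on the bounded variation of $\lambda\mapsto V_\lambda$, which in finite games comes from semi-algebraicity, and which is not available here. We use instead that the stopper does not affect the motion and may stop at any rate. The inequality that certifies her guarantee can then be made \emph{linear} in the supersolution, the discount rate and the stopping intensity jointly. This allows us to interpolate along an arbitrarily sparse sequence of discount rates (Proposition~\ref{prop:stopper}).

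It matters that the opponent is a stopper. Example~\ref{eg:second} shows that the discounted values can oscillate against a second controller, even if the dynamics are contracting and she has no influence on them. On the other hand, our setting is narrower than that of \cite{BH} in some respects: the data do not depend on time, the state space is compact, and the controller chooses the stochastic basis. We do not treat unbounded state spaces or the strong formulation.

Section~\ref{sec:prelim} introduces the model, and Section~\ref{sec:problem} the strategies and the values. Sections~\ref{sec:super} and~\ref{sec:sub} establish the supersolution and subsolution properties. Section~\ref{sec:comp} contains the comparison argument and settles the discounted game. The uniform value is obtained in Section~\ref{sec:uniform}. Three auxiliary proofs are placed in the Appendix.

\subsection{Notation}
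\begin{itemize}
\item $\R_+:=[0,\infty)$. The transpose of a matrix $A$ is $A^\top$, its Frobenius norm is $|A|$, and $\mathbf 1:=(1,\dots,1)^\top$.
\item The state space $K$ is either a compact subset of $\R^d$ or the torus $\R^d/\mathbb Z^d$. In the second case, all functions of the state are periodic.
\item $C^2$ is the space of twice continuously differentiable functions on $\R^d$, and $\|u\|:=\sup_K|u|$.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}
\subsection{The Set-up}
The assumptions of this subsection, and the invariance of $K$ stated in the next one, are in force throughout the paper.

Let $M$ be a compact metric space of actions. The coefficients $b:\R^d\times M\to\R^d$ and $\sigma:\R^d\times M\to\R^{d\times m}$ are bounded, continuous, and Lipschitz in $x$ uniformly in $a$. The costs $f,g:K\times M\to[0,1]$ are continuous. For $\varphi\in C^2$ and $\lambda\ge0$, set
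\[
L^a\varphi:=b(\cdot,a)\cdot D\varphi+\tfrac12\Tr[\sigma\sigma^\top(\cdot,a)D^2\varphi],\qquad L^a_\lambda\varphi:=L^a\varphi+\lambda(f(\cdot,a)-\varphi).
\]
We assume that for every $x\in K$ and every probability measure $\eta$ on $M$, there is an $\hat a\in M$ with
\begin{equation}\label{convex}
(b,\sigma\sigma^\top)(x,\hat a)=\int(b,\sigma\sigma^\top)(x,\cdot)\,d\eta,\quad f(x,\hat a)\ge\int f(x,\cdot)\,d\eta,\quad g(x,\hat a)\ge\int g(x,\cdot)\,d\eta.
\end{equation}

\begin{rem}
Condition \eqref{convex} holds whenever the controller mixes finitely many pure actions with data $(b_i,\sigma_i,f_i,g_i)$. Take $M$ to be the simplex, let $b$, $f$ and $g$ be linear in $a$, and let $\sigma$ be the block matrix $(\sqrt{a_1}\sigma_1,\dots,\sqrt{a_n}\sigma_n)$.
\end{rem}

\subsection{The State Process}
A \emph{control} $\alpha$ consists of a filtered probability space satisfying the usual conditions, an $m$-dimensional Brownian motion $W$ on it, and a progressively measurable $M$-valued process $(\alpha_t)_{t\ge0}$. We write $\A$ for the class of controls. Given $x\in K$, let $X=X^{x,\alpha}$ be the solution of
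\[
dX_t=b(X_t,\alpha_t)\,dt+\sigma(X_t,\alpha_t)\,dW_t,\qquad X_0=x.
\]
We assume that $K$ is invariant, that is, $X^{x,\alpha}$ stays in $K$ for all $x\in K$ and $\alpha\in\A$. We abbreviate
\[
f_t:=f(X_t,\alpha_t),\qquad g_t:=g(X_t,\alpha_t),\qquad Z_t:=\int_0^tf_s\,ds,\qquad \underline f:=\liminf_{T\to\infty}Z_T/T.
\]
The following standard estimates hold uniformly in $\alpha$, for $T<\infty$ and $s\le1$:
\begin{equation}\label{est}
\E\sup_{t\le T}|X^{x,\alpha}_t-X^{\tilde x,\alpha}_t|^2\le C_T|x-\tilde x|^2,\qquad \E\sup_{t\le s}|X^{x,\alpha}_t-x|^4\le Cs^2.
\end{equation}
The next notion replaces the first estimate on an infinite horizon. It will serve only to verify equicontinuity.

\begin{defn}\label{defn:stable}
The system is \emph{stable} if for every $\eps\in(0,1)$ there is a $\delta>0$ with the following property. For all $\alpha\in\A$ and $x,\tilde x\in K$ with $|x-\tilde x|\le\delta$, there is a control $\tilde\alpha$ on the same filtered space, with its own Brownian motion and its own probability $\tilde\P$, such that $|d\tilde\P/d\P-1|\le\eps$ and
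\[
\P\big(|f_t-\tilde f_t|\vee|g_t-\tilde g_t|\le\eps\ \text{for all }t\ge0\big)\ge1-\eps.
\]
Here $f_t,g_t$ are computed from $(x,\alpha)$, and $\tilde f_t,\tilde g_t$ from $(\tilde x,\tilde\alpha)$.
\end{defn}

\begin{prop}\label{prop:stable}
The system is stable in each of the following cases.
\begin{itemize}
\item[(a)] $K\subset\R^d$, and there is a continuous modulus $\omega$ such that for all $x,\tilde x\in K$ and $a\in M$, some $\tilde a\in M$ satisfies
\begin{gather*}
2(x-\tilde x)\cdot(b(x,a)-b(\tilde x,\tilde a))+|\sigma(x,a)-\sigma(\tilde x,\tilde a)|^2\le0,\\
|f(x,a)-f(\tilde x,\tilde a)|+|g(x,a)-g(\tilde x,\tilde a)|\le\omega(|x-\tilde x|).
\end{gather*}
\item[(b)] $K$ is the torus, $m=d$, and $\sigma(x,a)$ is invertible for all $(x,a)$.
\item[(c)] $d=1$, $K$ is an interval, and $b(\cdot,a)$ is nonincreasing on $K$ for each $a$.
\item[(d)] $K$ is the unit simplex of $\R^d$, and on $K$
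\[
b(x,a)=Q(a)^\top x,\qquad\sigma(x,a)=(\diag x-xx^\top)\Theta(a),
\]
where $Q(a)$ is the rate matrix of a Markov chain, $\Theta(a)\in\R^{d\times m}$, and both are continuous in $a$.
\end{itemize}
\end{prop}

\begin{proof}
See Appendix~\ref{app:stable}.
\end{proof}

Case (a) is the nonexpansivity condition of \cite{QR,BGQ}, with $g$ added. In case (d), $X$ is the conditional law of a hidden chain with rates $Q(\alpha_t)$, when the row of $\Theta(\alpha_t)$ indexed by its position is observed in white noise. The chain need not be irreducible.

\subsection{Occupation Measures}
Let $\M$ be the set of probability measures $\mu$ on $K\times M$ such that $\int L^a\varphi(x)\,\mu(dx,da)=0$ for all $\varphi\in C^2$. It is convex and weakly compact. Let $\M_e$ be the set of its extreme points. For $\mu\in\M$, let $K_\mu$ be the support of the first marginal of $\mu$, and define
\[
\rho(\mu):=\min\Big\{\int f\,d\mu,\ \min_{\supp\mu}g\Big\}.
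\]
This is a level that the controller can sustain forever, whatever the stopper does.

\begin{lem}\label{lem:sustain}
Let $\mu\in\M_e$. For every $x$ in a dense subset of $K_\mu$, there is a control such that, almost surely, $X$ stays in $K_\mu$, $\underline f\ge\rho(\mu)$, and $g_t\ge\rho(\mu)$ for a.e.\ $t$.
\end{lem}

\begin{proof}
See Appendix~\ref{app:sustain}.
\end{proof}

\section{Problem Formulation}\label{sec:problem}
The action $\alpha_t$ matters to the dynamics only for a.e.\ $t$, so we let the stopper use random times that have a density. Given $\alpha\in\A$, let $\Xi(\alpha)$ be the set of progressively measurable processes $\xi\ge0$ with $\int_0^\infty\xi_t\,dt\le1$. The time $\tau$ is drawn privately with density $\xi$, and equals $\infty$ with the remaining probability. Set
\[
S_t:=1-\int_0^t\xi_s\,ds,\qquad G_t:=\int_0^t\xi_sg_s\,ds,\qquad c_t:=S_tf_t+G_t,\qquad\bar c_T:=\frac1T\int_0^Tc_t\,dt.
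\]
Thus $c_t\in[0,1]$ is the rate of payment at time $t$, averaged over the private draw. The discounted cost \eqref{cost} and its undiscounted version are
\begin{align*}
J_\lambda(x;\alpha,\xi)&:=\E\int_0^\infty\lambda e^{-\lambda t}c_t\,dt=\E\int_0^\infty e^{-\lambda t}(\lambda S_tf_t+\xi_tg_t)\,dt,\qquad\lambda>0,\\
J_0(x;\alpha,\xi)&:=\E\big[\liminf_{T\to\infty}\bar c_T\big]=\E[G_\infty+S_\infty\underline f].
\end{align*}

When the stopper commits first, she uses a strategy. We allow her to see only the state and the accumulated running cost.

\begin{defn}
A \emph{stopping strategy} is a map $\pi:C(\R_+;K\times\R)\to C(\R_+;\R_+)$ that is continuous for locally uniform convergence, and whose value at time $t$ depends only on the path up to time $t$. Against the control $\alpha$, it yields the intensity $\ell:=\pi(X,Z)$ and the density
\[
\pi[\alpha]_t:=\ell_t\exp\Big(-\int_0^t\ell_s\,ds\Big).
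\]
We write $\Pi$ for the set of stopping strategies.
\end{defn}

The controller learns nothing about the private draw until play is over, so, as in \cite{BH}, he has no use for strategies. For $\lambda\ge0$, the upper and lower values are
\[
U_\lambda(x):=\inf_{\pi\in\Pi}\sup_{\alpha\in\A}J_\lambda(x;\alpha,\pi[\alpha]),\qquad V_\lambda(x):=\sup_{\alpha\in\A}\inf_{\xi\in\Xi(\alpha)}J_\lambda(x;\alpha,\xi).
\]
Since $\pi[\alpha]\in\Xi(\alpha)$, we have $0\le V_\lambda\le U_\lambda\le1$.

\begin{rem}
In $V_\lambda$ the stopper knows the control and sees the current action. In $U_\lambda$ the continuity of $\pi$ prevents her from reacting to it. If the two values agree, every intermediate information structure gives the same value.
\end{rem}

\begin{defn}\label{defn:uniform}
A number $y$ is the \emph{uniform value} at $x$ if, for every $\eps>0$, there are $\alpha^*\in\A$, $\pi^*\in\Pi$ and $T_0<\infty$ such that the following hold for all $T\ge T_0$.
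\begin{itemize}
\item[(i)] Under $(\alpha^*,\xi)$, for every $\xi\in\Xi(\alpha^*)$: $\E[\bar c_T]\ge y-\eps$ and $\E[\liminf_{t\to\infty}\bar c_t]\ge y-\eps$.
\item[(ii)] Under $(\alpha,\pi^*[\alpha])$, for every $\alpha\in\A$: $\E[\bar c_T]\le y+\eps$ and $\E[\limsup_{t\to\infty}\bar c_t]\le y+\eps$.
\end{itemize}
\end{defn}

Because $J_\lambda=\int_0^\infty\lambda^2Te^{-\lambda T}\,\E[\bar c_T]\,dT$, the pair $(\alpha^*,\pi^*)$ is then nearly optimal for all small discount rates as well.

\begin{eg}[The Big Match]
Let $K$ be a point, $M=[0,1]$, $f(a)=1-a$ and $g(a)=a$. Theorems~\ref{thm:disc} and~\ref{thm:main} give $V_\lambda=\frac12$ for all $\lambda\ge0$. A strategy that ignores $Z$ produces a deterministic density $\xi$. Choose $t_0$ with $\int_{t_0}^\infty\xi_t\,dt\le\eps$. The controller who plays $1$ up to $t_0$, and $0$ afterwards, obtains $\lim\bar c_T\ge1-\eps$. So the dependence of strategies on $Z$ cannot be dropped.
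\end{eg}

\begin{lem}\label{lem:cont}
For every $\lambda_0>0$, the family $\{V_\lambda:\lambda\ge\lambda_0\}$ is equicontinuous. If the system is stable, then $\{V_\lambda:\lambda\ge0\}$ is equicontinuous.
\end{lem}

\begin{proof}
For two plays that use the same $\xi$, the identity $S_t+\int_0^t\xi_s\,ds=1$ gives
\[
|c_t-\tilde c_t|\le\Delta_t:=\sup_{s\le t}\big(|f_s-\tilde f_s|\vee|g_s-\tilde g_s|\big).
\]
If both plays use the control $\alpha$, then $|J_\lambda(x;\alpha,\xi)-J_\lambda(\tilde x;\alpha,\xi)|\le\E[\Delta_T]+e^{-\lambda T}$. The first claim follows from \eqref{est} and the uniform continuity of $f$ and $g$. With $\tilde\alpha$ as in Definition~\ref{defn:stable}, we have $\Xi(\tilde\alpha)=\Xi(\alpha)$ and $|J_\lambda(x;\alpha,\xi)-J_\lambda(\tilde x;\tilde\alpha,\xi)|\le3\eps$ for all $\lambda\ge0$ and all $\xi$. Hence $V_\lambda(\tilde x)\ge V_\lambda(x)-3\eps$, and the roles of $x$ and $\tilde x$ can be exchanged.
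\end{proof}

\subsection{The Associated Hamiltonian}
For $\lambda\ge0$, consider the continuous function
\[
H_\lambda(x,r,p,A):=\min_{a\in M}\max\Big\{-b(x,a)\cdot p-\tfrac12\Tr[\sigma\sigma^\top(x,a)A]+\lambda(r-f(x,a)),\ r-g(x,a)\Big\},
\]
and the equation
\begin{equation}\label{PDE}
H_\lambda[w](x):=H_\lambda(x,w,Dw,D^2w)=0,\qquad x\in K.
\end{equation}
If $g$ does not depend on $a$, this is the stationary form of the obstacle problem in \cite{BH}. First-order equations of this type appear in Barron \& Ishii \cite{BI}.

A bounded upper semicontinuous $w:K\to\R$ is a (viscosity) \emph{subsolution} if $H_\lambda[\varphi](x)\le0$ whenever $\varphi\in C^2$ and $w-\varphi$ has a local maximum, equal to $0$, at $x$ relative to $K$. Lower semicontinuous \emph{supersolutions} are defined symmetrically. No boundary condition is imposed. By modifying $\varphi$, the extremum may be assumed strict and global on $K$.

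For a bounded Borel function $\varphi$ and $s>0$, put
\[
I^s_\lambda(x;\alpha,\xi;\varphi):=\E\Big[\int_0^se^{-\lambda t}(\lambda S_tf_t+\xi_tg_t)\,dt+e^{-\lambda s}S_s\varphi(X_s)\Big].
\]
If $\varphi\in C^2$, It\^o's formula gives
\begin{equation}\label{Ito}
I^s_\lambda(x;\alpha,\xi;\varphi)=\varphi(x)+\E\int_0^se^{-\lambda t}\Big(S_tL^{\alpha_t}_\lambda\varphi(X_t)+\xi_t\big(g_t-\varphi(X_t)\big)\Big)dt.
\end{equation}

\section{Supersolution Property of $V_\lambda$}\label{sec:super}
We need only one half of the dynamic programming principle, and only for constant actions. We identify $a\in M$ with the constant control on Wiener space.

\begin{lem}\label{lem:DPP}
For all $\lambda\ge0$, $x\in K$, $a\in M$ and $s>0$, if $V_\lambda$ is continuous then
\[
V_\lambda(x)\ge\inf_{\xi\in\Xi(a)}I^s_\lambda(x;a,\xi;V_\lambda).
\]
\end{lem}

\begin{proof}
See Appendix~\ref{app:DPP}.
\end{proof}

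\begin{prop}\label{prop:super}
For $\lambda>0$, the function $V_\lambda$ is a supersolution of \eqref{PDE}. The same is true for $\lambda=0$ if $V_0$ is continuous.
\end{prop}

\begin{proof}
Let $\varphi\in C^2$ satisfy $\varphi\le V_\lambda$ on $K$, with equality at $x$, and suppose that $H_\lambda[\varphi](x)<0$. Then there are $a\in M$, $\gamma>0$ and a neighborhood $B$ of $x$ in $K$ on which $L^a_\lambda\varphi\ge\gamma$ and $g(\cdot,a)-\varphi\ge\gamma$. Take $s\le1$ and $\xi\in\Xi(a)$. If $X$ stays in $B$ up to time $s$, the integral in \eqref{Ito} is at least
\[
\gamma e^{-\lambda s}(sS_s+1-S_s)\ge\gamma e^{-\lambda}s.
\]
The complementary event has probability $O(s^2)$ by \eqref{est}, and on it the integral is bounded below by a constant that does not depend on $\xi$. Lemma~\ref{lem:DPP} now gives $V_\lambda(x)\ge\varphi(x)+\gamma e^{-\lambda}s-Cs^2$. This is false for small $s$.
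\end{proof}

\section{Subsolution Property of $\bar U_\lambda$}\label{sec:sub}
Fix $\lambda>0$. Let $\cS_\lambda$ be the set of all $u\in C^2$ with $H_\lambda[u]>0$ on $K$. At a given point $x$, the inequality $H_\lambda[u](x)>0$ means that
\begin{equation}\label{strict}
L^a_\lambda u(x)<0\quad\text{for every }a\in M\text{ with }g(x,a)\ge u(x).
\end{equation}
The constant $2$ belongs to $\cS_\lambda$. Define the upper semicontinuous function
\[
\bar U_\lambda(x):=\inf\{u(x):u\in\cS_\lambda\},\qquad x\in K.
\]
We first show that each element of $\cS_\lambda$ comes with a stopping intensity, which is a Lagrange multiplier for \eqref{strict}.

\begin{lem}\label{lem:mult}
For every $u\in\cS_\lambda$, there is a continuous $\ell:K\to\R_+$ such that
\begin{equation}\label{mult}
L^au+\lambda(f-u)+\ell\,(g-u)<0\quad\text{on }K\times M.
\end{equation}
Consequently, $U_\lambda\le\bar U_\lambda$.
\end{lem}

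\begin{proof}
Fix $x\in K$. By \eqref{convex} and \eqref{strict}, for every probability measure $\eta$ on $M$, at least one of the numbers $\int L^a_\lambda u(x)\,\eta(da)$ and $\int(g(x,a)-u(x))\,\eta(da)$ is negative. The minimax theorem provides a $\theta\in[0,1]$ with
\[
\max_{a\in M}\big\{\theta L^a_\lambda u(x)+(1-\theta)(g(x,a)-u(x))\big\}<0.
\]
As the inequality is strict, we may take $\theta>0$. The constant $(1-\theta)/\theta$ then satisfies \eqref{mult} near $x$, and a partition of unity yields $\ell$. For the strategy $\pi(X,Z)_t:=\ell(X_t)$ we have $\xi_t=\ell(X_t)S_t$. By \eqref{Ito}, $I^s_\lambda(x;\alpha,\pi[\alpha];u)\le u(x)$ for all $\alpha$. Let $s\to\infty$.
\end{proof}

Next, $\cS_\lambda$ is closed under a regularized minimum.

\begin{lem}\label{lem:min}
\begin{itemize}
\item[(i)] Let $u_1,u_2\in C^2$ and $\delta>0$. Suppose that, for $\{i,j\}=\{1,2\}$, we have $H_\lambda[u_i]>0$ on $K\cap\{u_i<u_j+\delta\}$. Then some $u\in\cS_\lambda$ satisfies $u\le u_1\wedge u_2+2\delta$.
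\item[(ii)] If $\varphi$ is continuous and $\bar U_\lambda<\varphi$ on a compact set $K'\subseteq K$, then some $u\in\cS_\lambda$ satisfies $u<\varphi$ on $K'$.
\end{itemize}
\end{lem}

\begin{proof}
(i) Take a smooth convex $\psi:\R\to\R$ with $\psi(r)=|r|$ for $|r|\ge\delta$, and set
\[
u:=\tfrac12\big(u_1+u_2-\psi(u_1-u_2)\big)+2\delta.
\]
Then $u_1\wedge u_2+\delta\le u\le u_1\wedge u_2+2\delta$. Let $\theta_1:=\frac12(1-\psi'(u_1-u_2))$ and $\theta_2:=1-\theta_1$. These weights lie in $[0,1]$, and the convexity of $\psi$ gives $L^au\le\theta_1L^au_1+\theta_2L^au_2$.

Suppose that $g(x,a)\ge u(x)$ at some $x\in K$. If $\theta_i(x)>0$, then $u_i(x)<u_j(x)+\delta$. This gives both $H_\lambda[u_i](x)>0$ and $u_i(x)\le u(x)\le g(x,a)$, so $L^a_\lambda u_i(x)<0$ by \eqref{strict}. Hence $L^a_\lambda u(x)\le\sum_i\theta_i(x)L^a_\lambda u_i(x)<0$.

(ii) By compactness, there are $u_1,\dots,u_n\in\cS_\lambda$ with $\min_iu_i<\varphi$ on $K'$. Apply (i) repeatedly, with $\delta$ small.
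\end{proof}

\begin{prop}\label{prop:sub}
For $\lambda>0$, the function $\bar U_\lambda$ is a subsolution of \eqref{PDE}.
\end{prop}

\begin{proof}
By Lemma~\ref{lem:mult}, $0\le\bar U_\lambda\le2$. Let $\bar U_\lambda-\varphi$ have a strict global maximum, equal to $0$, at $x$, and suppose that $H_\lambda[\varphi](x)>0$. Choose a relatively open neighborhood $B$ of $x$, and then $\gamma>0$, such that
\[
H_\lambda[\varphi-\gamma]>0\ \text{ on }B,\qquad\bar U_\lambda<\varphi-2\gamma\ \text{ on }K\setminus B.
\]
By Lemma~\ref{lem:min} (ii), some $u_1\in\cS_\lambda$ satisfies $u_1<\varphi-2\gamma$ on $K\setminus B$. Put $u_2:=\varphi-\gamma$ and $\delta:=\gamma/4$. Then $K\cap\{u_2<u_1+\delta\}\subseteq B$, so Lemma~\ref{lem:min} (i) applies. It gives $u\in\cS_\lambda$ with $u(x)\le\varphi(x)-\gamma/2<\bar U_\lambda(x)$, a contradiction.
\end{proof}

\section{Comparison}\label{sec:comp}
We will have to compare equations with different discount rates, in the presence of a smooth perturbation. The doubling of variables is therefore stated in the following form.

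\begin{prop}\label{prop:comp}
Let $\lambda_1,\lambda_2\ge0$. Let $w_1$ be a subsolution of $H_{\lambda_1}=0$, let $w_2$ be a supersolution of $H_{\lambda_2}=0$, and let $h\in C^2$ satisfy $\max_K(w_1-w_2-h)>\|h\|$. Then there are a maximum point $\bar x$ of $w_1-w_2-h$ and an action $a\in M$ such that, at $(\bar x,a)$,
\[
g\ge w_1\qquad\text{and}\qquad L^ah+\lambda_1(f-w_1)-\lambda_2(f-w_2)\ge0.
\]
In particular, for $\lambda>0$, every subsolution of \eqref{PDE} lies below every supersolution.
\end{prop}

\begin{proof}
Let $(x_n,y_n)$ maximize $w_1(x)-h(x)-w_2(y)-\frac n2|x-y|^2$ over $K\times K$. By \cite[Lemma 3.1]{CIL} and semicontinuity, along a subsequence, $x_n$ and $y_n$ converge to a maximum point $\bar x$ of $w_1-w_2-h$, and
\[
n|x_n-y_n|^2\to0,\qquad w_1(x_n)\to w_1(\bar x),\qquad w_2(y_n)\to w_2(\bar x).
\]
The hypothesis on $h$ implies $w_1(\bar x)>w_2(\bar x)$. Put $p_n:=n(x_n-y_n)$. We apply \cite[Theorem 3.2]{CIL}, which holds on locally compact subsets of $\R^d$; on the torus we use local coordinates. It gives matrices $A_n,B_n$ such that $(p_n,A_n)$ lies in the closed superjet of $w_1-h$ at $x_n$, $(p_n,B_n)$ lies in the closed subjet of $w_2$ at $y_n$, and
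\begin{equation}\label{trace}
\Tr[CC^\top A_n]-\Tr[\tilde C\tilde C^\top B_n]\le3n|C-\tilde C|^2\quad\text{for all }C,\tilde C\in\R^{d\times m}.
\end{equation}
Since $w_1$ is a subsolution, there is an $a_n\in M$ with $g(x_n,a_n)\ge w_1(x_n)$ and
\[
b(x_n,a_n)\cdot p_n+\tfrac12\Tr[\sigma\sigma^\top(x_n,a_n)A_n]+L^{a_n}h(x_n)+\lambda_1\big(f(x_n,a_n)-w_1(x_n)\big)\ge0.
\]
For large $n$ we then have $g(y_n,a_n)>w_2(y_n)$. Since $w_2$ is a supersolution, this forces
\[
b(y_n,a_n)\cdot p_n+\tfrac12\Tr[\sigma\sigma^\top(y_n,a_n)B_n]+\lambda_2\big(f(y_n,a_n)-w_2(y_n)\big)\le0.
\]
Subtract the second inequality from the first. By \eqref{trace} and the Lipschitz condition, the terms containing $p_n$, $A_n$ and $B_n$ contribute at most a constant times $n|x_n-y_n|^2$. Any limit point $a$ of $(a_n)$ has the required properties.

For the last statement, take $h=0$ and $\lambda_1=\lambda_2=\lambda$. If $\max(w_1-w_2)>0$, we obtain $\lambda(w_2-w_1)(\bar x)\ge0$, which is absurd.
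\end{proof}

\begin{thm}\label{thm:disc}
Under the standing assumptions of Section~\ref{sec:prelim}, $U_\lambda=V_\lambda$ for every $\lambda>0$, and this function is the unique viscosity solution of \eqref{PDE}. Moreover, for every $\eps>0$ there is a $u\in\cS_\lambda$ with $V_\lambda\le u\le V_\lambda+\eps$ on $K$.
\end{thm}

\begin{proof}
Propositions~\ref{prop:super}, \ref{prop:sub} and~\ref{prop:comp} give $\bar U_\lambda\le V_\lambda$, while $V_\lambda\le U_\lambda\le\bar U_\lambda$ by Lemma~\ref{lem:mult}. The three functions thus coincide and solve \eqref{PDE}. Uniqueness follows from Proposition~\ref{prop:comp}. For the last claim, apply Lemma~\ref{lem:min} (ii) with $\varphi=V_\lambda+\eps$ and $K'=K$.
\end{proof}

\section{The Uniform Value}\label{sec:uniform}
We call $v$ a \emph{limit point} if it is the uniform limit of $V_{\lambda}$ along some sequence of positive discount rates that tends to $0$. Such a function is continuous and takes values in $[0,1]$. Under the equicontinuity assumption, we will show that both players can guarantee every limit point.

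\subsection{What the Controller Can Guarantee}
A guarantee for the long-run average cost carries over to long finite horizons, uniformly in the response of the stopper.

\begin{lem}\label{lem:finite}
For every $x\in K$ and $\alpha\in\A$,
\[
\liminf_{T\to\infty}\ \inf_{\xi\in\Xi(\alpha)}\E[\bar c_T]\ \ge\ \inf_{\xi\in\Xi(\alpha)}J_0(x;\alpha,\xi).
\]
\end{lem}

\begin{proof}
Given $\xi$, let $\xi^T_t:=(1-t/T)^+\xi_t$, and let $S^T$ and $G^T$ be the corresponding processes. By Fubini's theorem, $G^T_\infty=\frac1T\int_0^TG_t\,dt$ and $S^T_\infty=\frac1T\int_0^TS_t\,dt$. Therefore
\[
\bar c_T=G^T_\infty+S^T_\infty\underline f+\frac1T\int_0^TS_t(f_t-\underline f)\,dt.
\]
On $[0,T]$, the nonincreasing function $S$ is a mixture of the indicators of the intervals $[0,s]$, $s\le T$. So the last term is at least $-e_T$, where $e_T:=\frac1T\max_{s\le T}(s\underline f-Z_s)\in[0,1]$. This variable does not depend on $\xi$, and it tends to $0$ a.s.\ by the definition of $\underline f$. We conclude from $\E[\bar c_T]\ge J_0(x;\alpha,\xi^T)-\E[e_T]$.
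\end{proof}

Let $\mathcal W$ be the set of supersolutions $w$ of $H_0=0$ such that
\begin{equation}\label{dominate}
w\ge\rho(\mu)\ \text{ on }K_\mu,\quad\text{for every }\mu\in\M_e.
\end{equation}

\begin{lem}\label{lem:V0}
If $V_0$ is continuous, then $V_0\in\mathcal W$.
\end{lem}

\begin{proof}
The supersolution property is Proposition~\ref{prop:super}. Under a control as in Lemma~\ref{lem:sustain}, $G_\infty+S_\infty\underline f\ge\rho(\mu)$ for every $\xi$. So $V_0\ge\rho(\mu)$ on a dense subset of $K_\mu$, and by continuity on all of $K_\mu$.
\end{proof}

The equation $H_0=0$ has no comparison principle in general. Condition \eqref{dominate} makes up for this.

\begin{prop}\label{prop:min}
If $v$ is a limit point and $w\in\mathcal W$, then $v\le w$.
\end{prop}

\begin{proof}
Suppose that $\max_K(v-w)=3\delta>0$. Since $w$ is lower semicontinuous, the set
\[
F:=\{(x,a)\in K\times M:\ v(x)\ge w(x)+2\delta,\ \ g(x,a)\ge v(x)-\delta\}
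\]
is compact.

{\bf Step 1:} We show that
\begin{equation}\label{gap}
\int(f-v)\,d\mu\le-2\delta\quad\text{for every }\mu\in\M\text{ with }\mu(F)=1.
\end{equation}
These measures form a compact face of $\M$. By the Krein--Milman theorem, it suffices to consider $\mu\in\M_e$. Let $x^*$ minimize $v$ over $K_\mu$. By \eqref{dominate} and the definition of $F$,
\[
\rho(\mu)\le w(x^*)\le v(x^*)-2\delta,\qquad\text{whereas}\qquad\min_{\supp\mu}g\ge v(x^*)-\delta.
\]
Hence $\int f\,d\mu=\rho(\mu)\le v(x^*)-2\delta\le\int v\,d\mu-2\delta$.

{\bf Step 2:} There is an $h\in C^2$ with
\begin{equation}\label{corrector}
L^ah+f-v\le-\delta\quad\text{on }F.
\end{equation}
We may assume that $F$ is nonempty. The set $\mathcal P(F)$ of probability measures on $F$ is convex and weakly compact, so the minimax theorem gives
\[
\inf_{h\in C^2}\max_F\,(L^ah+f-v)=\sup_{\mu\in\mathcal P(F)}\inf_{h\in C^2}\int(L^ah+f-v)\,d\mu.
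\]
The infimum on the right is $-\infty$ unless $\mu\in\M$. By \eqref{gap}, both sides are at most $-2\delta$.

{\bf Step 3:} Choose $\lambda>0$ with $\|V_\lambda-v\|+\lambda\|h\|<\delta/2$. Then
\[
\max_K(V_\lambda-w-\lambda h)>5\delta/2>\|\lambda h\|.
\]
Apply Proposition~\ref{prop:comp} to $w_1=V_\lambda$ and $w_2=w$, with $\lambda_1=\lambda$, $\lambda_2=0$ and the perturbation $\lambda h$. At the resulting pair $(\bar x,a)$ we have $v-w>2\delta$ and $g\ge V_\lambda>v-\delta$, so $(\bar x,a)\in F$. We also have $\lambda(L^ah+f-V_\lambda)\ge0$ there. But \eqref{corrector} gives $L^ah+f-V_\lambda<-\delta/2$ on $F$. This contradiction completes the proof.
\end{proof}

\subsection{What the Stopper Can Guarantee}
The strategy below keeps track of the amount by which recent running costs have stayed under a target. The larger this amount, the more patient the stopper becomes. This idea is that of \cite{BF,MN}; the new ingredient is the interpolation in Step 1.

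\begin{prop}\label{prop:stopper}
Let $v$ be a limit point and $\eps\in(0,\frac12)$. There are $\pi\in\Pi$ and $C<\infty$ such that, for all $x\in K$, $\alpha\in\A$ and $T>0$, the play $(\alpha,\pi[\alpha])$ satisfies
\[
\E[\bar c_T]\le v(x)+5\eps+\frac CT,\qquad\E\big[\limsup_{t\to\infty}\bar c_t\big]\le v(x)+5\eps.
\]
\end{prop}

\begin{proof}
{\bf Step 1: A path of supersolutions.} For $k\ge0$, put $r_k:=2^{-k}\eps$. By Theorem~\ref{thm:disc}, we can choose $\lambda_k\in(0,r_k]$ and $u_k\in\cS_{\lambda_k}$ with
\[
\|u_k-v\|\le\eps r_k/8.
\]
Let $\ell_k$ be given by Lemma~\ref{lem:mult}. Since $u_k\le v+\eps$ and $\lambda_k,\ell_k\ge0$, inequality \eqref{mult} implies
\[
L^au_k+\lambda_k(f-v-\eps)+\ell_k\,(g-v-\eps)\le0\quad\text{on }K\times M.
\]
The left side is now linear in the triple $(u_k,\lambda_k,\ell_k)$. For $r\in(0,\eps]$, define $(u(r,\cdot),\lambda(r),\ell(r,\cdot))$ to be this triple at $r=r_k$, and to be affine in $r$ on each interval $[r_{k+1},r_k]$. Then, for all $r$,
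\begin{equation}\label{linear}
L^au(r,\cdot)+\lambda(r)(f-v-\eps)+\ell(r,\cdot)(g-v-\eps)\le0\quad\text{on }K\times M.
\end{equation}
As $\|u_k-u_{k+1}\|\le\eps r_k/4=\frac\eps2(r_k-r_{k+1})$, we also have
\begin{equation}\label{path}
0<\lambda(r)\le r,\qquad\|u(r,\cdot)-v\|\le\eps,\qquad\|u(r,\cdot)-u(r',\cdot)\|\le\tfrac\eps2|r-r'|.
\end{equation}

{\bf Step 2: The strategy.} Let $\kappa$ solve $\kappa'=-\lambda(\kappa)$ with $\kappa(0)=\eps$. By \eqref{path}, it is defined on $\R_+$ and takes values in $(0,\eps]$. Set
\[
Y_t:=\int_0^t(v(X_s)+2\eps)\,ds-Z_t,\qquad R_t:=-\min_{s\le t}Y_s,\qquad\Sigma_t:=Y_t+R_t\ge0,\qquad\beta_t:=\kappa(\Sigma_t).
\]
The stopper uses the intensity $\ell_t:=\ell(\beta_t,X_t)$. This is a continuous, non-anticipating functional of $(X,Z)$, so it defines a strategy $\pi\in\Pi$. Fix $x$ and $\alpha$, and note that $\xi_t=\ell_tS_t$.

The paths of $Y$, $R$ and $\Sigma$ are Lipschitz. For a.e.\ $t$, either $\dot R_t=0$, or $\Sigma_t=\dot\Sigma_t=0$. Hence $|\dot\Sigma_t|\le|\dot Y_t|\le2$, and, because $\lambda(\kappa(0))=\lambda_0$,
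\begin{equation}\label{beta}
\dot\beta_t=\lambda(\beta_t)\big(f_t-v(X_t)-2\eps\big)-\lambda_0\dot R_t,\qquad|\dot\beta_t|\le2\lambda(\beta_t).
\end{equation}

{\bf Step 3: A supermartingale.} Let
\[
\Phi_t:=u(\beta_t,X_t)+\beta_t+2\eps.
\]
By \eqref{path}, $\Phi_t\ge v(X_t)+\eps$. On a bounded time interval, $u(\beta_t,X_t)$ is a finite linear combination of the processes $u_k(X_t)$, with weights that are Lipschitz in $t$. So the product rule applies. By \eqref{path} and \eqref{beta}, the variation of the weights adds at most $\frac\eps2|\dot\beta_t|\le\eps\lambda(\beta_t)$ to the drift. The drift of $\Phi$ is therefore at most
\begin{align*}
L^{\alpha_t}u(\beta_t,\cdot)(X_t)+\lambda(\beta_t)\big(f_t-v(X_t)-\eps\big)-\lambda_0\dot R_t
&\le-\ell_t\big(g_t-v(X_t)-\eps\big)-\lambda_0\dot R_t\\
&\le-\ell_t(g_t-\Phi_t)-\lambda_0\dot R_t,
\end{align*}
where the first inequality is \eqref{linear}. Since $dS_t=-\ell_tS_t\,dt$ and $dG_t=\ell_tS_tg_t\,dt$, the process
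\[
N_t:=S_t\Phi_t+G_t+\lambda_0\int_0^tS_s\,dR_s
\]
has nonpositive drift. It is nonnegative, and hence a supermartingale. Moreover, $N_0\le v(x)+4\eps\le3$.

{\bf Step 4: The cost.} From $f_t=v(X_t)+2\eps-\dot Y_t$ and $\Phi_t\ge v(X_t)+\eps$, we get
\[
c_t\le N_t+\eps-S_t\dot Y_t.
\]
Integration by parts gives $\int_0^TS_t\,d\Sigma_t=S_T\Sigma_T+\int_0^T\Sigma_t\xi_t\,dt\ge0$. Since $Y=\Sigma-R$, it follows that $-\int_0^TS_t\,dY_t\le\int_0^TS_t\,dR_t\le N_T/\lambda_0$. Thus
\[
\bar c_T\le\frac1T\int_0^TN_t\,dt+\eps+\frac{N_T}{\lambda_0T}.
\]
Taking expectations proves the first claim, with $C=3/\lambda_0$. Finally, $N$ converges a.s.\ to a finite limit with $\E[N_\infty]\le N_0$, and $\limsup_{t}\bar c_t\le N_\infty+\eps$. This proves the second claim.
\end{proof}

\subsection{The Main Result}

\begin{thm}\label{thm:main}
In addition to the standing assumptions of Section~\ref{sec:prelim}, suppose that $\{V_\lambda:0\le\lambda\le1\}$ is equicontinuous. This holds whenever the system is stable, and in particular in each of the cases (a)--(d) of Proposition~\ref{prop:stable}. Then:
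\begin{itemize}
\item[(i)] $V_\lambda\to V_0$ uniformly on $K$ as $\lambda\downarrow0$;
\item[(ii)] $V_0(x)$ is the uniform value at every $x\in K$, and in particular $U_0=V_0$;
\item[(iii)] $V_0$ is the smallest viscosity supersolution of $H_0=0$ that satisfies \eqref{dominate}.
\end{itemize}
\end{thm}

\begin{proof}
The sufficiency of stability is Lemma~\ref{lem:cont}. Let $v$ be a limit point. Lemma~\ref{lem:V0} and Proposition~\ref{prop:min} give $v\le V_0$, and Proposition~\ref{prop:stopper} gives $U_0\le v$. As $V_0\le U_0$, the three functions are equal. By the Arzel\`a--Ascoli theorem, every sequence $V_{\lambda_n}$ with $\lambda_n\downarrow0$ has a uniformly convergent subsequence. This proves (i).

Take $\alpha^*$ with $\inf_\xi J_0(x;\alpha^*,\xi)>V_0(x)-\eps$. By Lemma~\ref{lem:finite}, it satisfies part (i) of Definition~\ref{defn:uniform}. Part (ii) of that definition follows from Proposition~\ref{prop:stopper} with $v=V_0$. This proves (ii). Statement (iii) follows from Lemma~\ref{lem:V0} and Proposition~\ref{prop:min}.
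\end{proof}

\begin{coro}
In case (b) of Proposition~\ref{prop:stable}, the uniform value is the constant $\sup_{\mu\in\M_e}\rho(\mu)$.
\end{coro}

\begin{proof}
This constant belongs to $\mathcal W$, so it is an upper bound for $V_0$. A uniformly non-degenerate It\^o process with bounded coefficients enters every open set with positive probability. Lemma~\ref{lem:sustain} then shows that $K_\mu=K$ for all $\mu\in\M_e$, and \eqref{dominate} gives the lower bound.
\end{proof}

\begin{rem}
By the first part of Lemma~\ref{lem:cont}, conclusion (i) implies the equicontinuity that we assumed. Some hypothesis is also needed for (ii), even with one action and $g\equiv1$: time averages along a smooth flow need not converge \cite{Ta}.
\end{rem}

Our last example replaces the stopper by a second controller, who influences the costs but not the motion. Like the examples in \cite{Vi,Zi}, it rests on a sparse set of time scales.

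\begin{eg}\label{eg:second}
Let $K=M=[0,1]$, $dX_t=(\alpha_t-X_t)\,dt$ and $X_0=0$. Put $x_n:=2^{-n^2}$, and let $k(x)$ be the distance from $x$ to $\{x_n:n\ge1\}$. The opponent chooses $q_t\in[0,1]$ and pays at the rate $q_t$. Play is absorbed at the rate $X_t^2$ with cost $1-q_t$, and at the rate $k(X_t)$ with cost $0$. With $S_t:=\exp(-\int_0^t(X_s^2+k(X_s))\,ds)$, the discounted cost is
\[
\int_0^\infty e^{-\lambda t}S_t\big(\lambda q_t+X_t^2(1-q_t)\big)\,dt.
\]
For $\lambda=x_n^2$, the controller can move to $x_n$ in time $O(x_n)$ and stay there. The cost is then $\frac12+o(1)$, whatever $q$ is. For $\lambda=x_nx_{n+1}$, let the opponent use $q_t=1_{\{X_t\ge x_n/2\}}$. For $x<x_n/2$ we have $x^2\le4x_{n+1}^2+x_nk(x)$, because $k(x)\ge x/2$ when $2x_{n+1}\le x<x_n/2$. Against any control, the cost is therefore at most
\[
\frac{4\lambda}{x_n^2}+\frac{4x_{n+1}^2}{\lambda}+x_n=\frac{8x_{n+1}}{x_n}+x_n\longrightarrow0.
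\]
So the discounted values have no limit, although the dynamics are contracting.
\end{eg}

\appendix
\section{Proofs for Sections~\ref{sec:prelim} and~\ref{sec:super}}

\subsection{Proof of Proposition~\ref{prop:stable}}\label{app:stable}
Write $\tilde X$ for the process started at $\tilde x$, and $D:=X-\tilde X$. In the first three cases we take $\tilde\P=\P$.

(a) The admissible actions $\tilde a$ form a closed relation with nonempty compact sections, so there is a Borel selector $\Gamma(x,\tilde x,a)$. Keep the Brownian motion, and set $t_0:=0$. On $[t_k,t_{k+1})$ use $\tilde\alpha_t:=\Gamma(X_{t_k},\tilde X_{t_k},\alpha_t)$, where
\[
t_{k+1}:=\inf\{t>t_k:|X_t-X_{t_k}|+|\tilde X_t-\tilde X_{t_k}|\ge\delta e^{-t}\}.
\]
Since the coefficients are bounded, both processes would have limits at a finite accumulation point of $(t_k)$. Hence $t_k\to\infty$. By the Lipschitz condition, the drift of $|D|^2$ is at most $C\delta e^{-t}$. So $|D_t|^2+C\delta e^{-t}$ is a nonnegative supermartingale whose initial value is at most $\delta^2+C\delta$. By the maximal inequality, $\sup_t|D_t|\to0$ in probability as $\delta\to0$, uniformly in $\alpha$, $x$ and $\tilde x$. On $[t_k,t_{k+1})$, the differences $|f_t-\tilde f_t|$ and $|g_t-\tilde g_t|$ are at most $\omega(|D_{t_k}|)+2\omega_0(\delta)$, where $\omega_0$ is a modulus of continuity of $f$ and $g$. This proves stability.

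In the remaining cases we keep the action process. By uniform continuity of $f$ and $g$, it is enough to control $\sup_t|D_t|$.

(b) Lift the processes to $\R^d$ and use the reflection coupling of Lindvall \& Rogers \cite{LiRo}. Until $D$ vanishes, let $e_t$ be the unit vector in the direction of $\sigma(\tilde X_t,\alpha_t)^{-1}D_t$, and let $d\tilde W_t:=(I-2e_te_t^\top)\,dW_t$. Afterwards let $d\tilde W_t:=dW_t$, so that $D$ stays at $0$. The equation for $\tilde X$ has bounded coefficients that are locally Lipschitz where $D\ne0$, so this construction is well defined. Before the meeting time, the diffusion matrix of $D$ is
\[
2\sigma(\tilde X_t,\alpha_t)e_te_t^\top+O(|D_t|).
\]
The vector $\sigma(\tilde X_t,\alpha_t)e_t$ is parallel to $D_t$, and its length is bounded below. For small $|D|$, the drift of $|D|^{1/2}$ is thus at most $C|D|^{1/2}-c|D|^{-3/2}\le0$, with $c>0$. So $|D|^{1/2}$ is a supermartingale until $|D|$ reaches some fixed level, and the maximal inequality applies.

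(c) Keep the Brownian motion. By pathwise uniqueness, $D$ does not change sign. Since $b$ is nonincreasing, $|D|$ is a supermartingale.

(d) For $z\in\R^d$, let $Y^z$ solve the linear equation
\[
dY^z=Q^\top Y^z\,dt+\diag(Y^z)\,(\Theta-\mathbf 1X^\top\Theta)\,dW,\qquad Y^z_0=z,
\]
where $Q$ and $\Theta$ are evaluated at $\alpha_t$. By uniqueness, $Y^x=X$. The map $z\mapsto Y^z$ is linear. It preserves nonnegativity, because the off-diagonal entries of $Q$ are nonnegative and the noise in each coordinate is proportional to that coordinate. The total mass $N^z:=\mathbf 1^\top Y^z$ is a local martingale, with $dN^z=(Y^z-N^zX)^\top\Theta\,dW$.

Take $z_i:=|x_i-\tilde x_i|$ and a number $\gamma\in(0,\frac12)$, and suppose that $\mathbf 1^\top z<\gamma$. Let $\zeta$ be the first time at which $N^z=\gamma$. Then $\P(\zeta<\infty)\le\mathbf 1^\top z/\gamma$. Coordinatewise, $|Y^{\tilde x}-X|\le Y^z$. Up to time $\zeta$, we therefore have $|N^{\tilde x}-1|\le\gamma$, and $\hat X:=Y^{\tilde x}/N^{\tilde x}$ satisfies $|\hat X-X|\le2\gamma$. It\^o's formula gives, up to time $\zeta$,
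\[
dN^{\tilde x}=N^{\tilde x}(\hat X-X)^\top\Theta\,dW,\qquad d\hat X=Q^\top\hat X\,dt+(\diag\hat X-\hat X\hat X^\top)\Theta\,d\tilde W,
\]
where $\tilde W:=W-\int_0^{\cdot\wedge\zeta}\Theta^\top(\hat X-X)\,dt$. Let $d\tilde\P/d\P$ be the terminal value of the bounded martingale $N^{\tilde x}_{\cdot\wedge\zeta}$. By Girsanov's theorem, $\tilde W$ is a $\tilde\P$-Brownian motion. The state process $\tilde X$ driven by it agrees with $\hat X$ up to $\zeta$. It remains to choose first $\gamma$ and then $\delta$ small. \qed

\subsection{Proof of Lemma~\ref{lem:sustain}}\label{app:sustain}
Write $\mu(dx,da)=\nu(dx)\,\eta(x,da)$. We use the controlled form of Echeverr\'ia's theorem \cite[Theorem 2.2]{KuSt}: since $\mu\in\M$, the martingale problem for the operator $\varphi\mapsto\int L^a\varphi(\cdot)\,\eta(\cdot,da)$ has a stationary solution $X$ with marginal law $\nu$. The operator is local and has bounded coefficients, so $X$ may be taken continuous. It then stays in $K_\mu$.

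By Birkhoff's theorem, applied to a countable dense subset of $C(K\times M)$, the measures
\[
\frac1T\int_0^T\delta_{X_t}(dx)\,\eta(X_t,da)\,dt
\]
converge weakly, almost surely, to a random measure $\hat\mu$ with mean $\mu$. The law of large numbers for the martingales associated with a countable dense subset of $C^2$ shows that $\hat\mu\in\M$ a.s. As $\mu$ is an extreme point of $\M$, we get $\hat\mu=\mu$ a.s.

The actions that satisfy \eqref{convex} for $(x,\eta(x,\cdot))$ form a Borel relation with nonempty compact sections. Let $\hat a(x)$ be a Borel selector, and put $\alpha_t:=\hat a(X_t)$. Then $X$ solves the martingale problem for $L^{\alpha_t}$, and $\underline f\ge\int f\,d\mu$ a.s. For $\nu$-a.e.\ $x$ we have $g(x,\hat a(x))\ge\min_{\supp\mu}g$. By stationarity, $g_t\ge\rho(\mu)$ for a.e.\ $t$, almost surely. For $\nu$-a.e.\ $x$, all these properties hold under the conditional law given $X_0=x$. On an extension of the probability space, $X$ is then driven by a Brownian motion, which gives the required control. \qed

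\subsection{Proof of Lemma~\ref{lem:DPP}}\label{app:DPP}
Let $\bar\Omega$ be the Polish space of triples $(X,W,\alpha)$, where $X$ and $W$ are continuous paths and $\alpha:\R_+\to M$ is measurable, with the topology of local convergence in measure for $\alpha$. Give it the canonical filtration, whose $\sigma$-fields are countably generated. Let $\mathcal R(y)$ be the set of laws of $(X^{y,\alpha},W,\alpha)$, $\alpha\in\A$. These are the solutions of a controlled martingale problem. Hence the graph of $\mathcal R$ is Borel, and $\mathcal R$ is stable under concatenation with measurable kernels; see \cite{ET}.

For $P\in\mathcal R(y)$, let $j(P)$ be the infimum of $J_\lambda$ over densities $\xi$ that are predictable for the canonical filtration. Such a density can be used against any control with law $P$. Conversely, on $\bar\Omega$ with the augmented filtration, every admissible density agrees $dt\otimes P$-a.e.\ with a predictable one. Hence
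\[
V_\lambda(y)=\sup_{P\in\mathcal R(y)}j(P).
\]

We claim that $j$ is Borel. Since $c_t=f_t+\int_0^t\xi_s(g_s-f_t)\,ds$, the map $\xi\mapsto J_\lambda$ is $1$-Lipschitz in $L^1(dt\otimes P)$, for every $\lambda\ge0$. Consider the nonnegative simple predictable processes built from rational times, rational values and countable generating algebras, each set to zero once its integral reaches $1$. This countable family does not depend on $P$, and it is dense among the admissible densities for every $P$. So $j$ is a countable infimum of Borel functions.

By the selection theorem \cite[Proposition 7.50]{BeSh}, for each $\eps>0$ there is a universally measurable kernel $y\mapsto P_y\in\mathcal R(y)$ with $j(P_y)\ge V_\lambda(y)-\eps$. Let $P\in\mathcal R(x)$ be the law obtained by playing $a$ on $[0,s]$ and continuing with $P_{X_s}$. Let $\xi$ be a predictable density. If the history up to time $s$ is frozen and $S_s>0$, then $\xi_{s+\cdot}/S_s$ is an admissible density for the continuation. Conditioning at time $s$, and noting for $\lambda=0$ that $\underline f$ is invariant under time shifts, we obtain
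\[
J_\lambda(x;P,\xi)\ge\E\Big[\int_0^se^{-\lambda t}(\lambda S_tf_t+\xi_tg_t)\,dt+e^{-\lambda s}S_s\,j(P_{X_s})\Big]\ge I^s_\lambda(x;a,\xi1_{[0,s]};V_\lambda)-\eps.
\]
Take the infimum over $\xi$, and let $\eps\downarrow0$. \qed

\begin{thebibliography}{99}
\bibitem{AB} O. Alvarez and M. Bardi, \emph{Ergodicity, stabilization, and singular perturbations for Bellman--Isaacs equations}, Mem. Amer. Math. Soc., 204 (2010).
\bibitem{BI} E. N. Barron and H. Ishii, \emph{The Bellman equation for minimizing the maximum cost}, Nonlinear Anal., 13 (1989).
\bibitem{BH} E. Bayraktar and Y.-J. Huang, \emph{On the multidimensional controller-and-stopper games}, SIAM J. Control Optim., 51 (2013); arXiv:1009.0932.
\bibitem{BS} E. Bayraktar and M. S\^irbu, \emph{Stochastic Perron's method for Hamilton--Jacobi--Bellman equations}, SIAM J. Control Optim., 51 (2013).
\bibitem{BY} E. Bayraktar and S. Yao, \emph{On the robust optimal stopping problem}, SIAM J. Control Optim., 52 (2014).
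\bibitem{BeSh} D. P. Bertsekas and S. E. Shreve, \emph{Stochastic Optimal Control: The Discrete Time Case}, Academic Press, 1978.
\bibitem{BF} D. Blackwell and T. S. Ferguson, \emph{The big match}, Ann. Math. Statist., 39 (1968).
\bibitem{BGQ} R. Buckdahn, D. Goreac, and M. Quincampoix, \emph{Existence of asymptotic values for nonexpansive stochastic control systems}, Appl. Math. Optim., 70 (2014).
\bibitem{BLZ} R. Buckdahn, J. Li, and N. Zhao, \emph{Representation of limit values for nonexpansive stochastic differential games}, J. Differential Equations, 276 (2021).
\bibitem{CQ} P. Cannarsa and M. Quincampoix, \emph{Vanishing discount limit and nonexpansive optimal control and differential games}, SIAM J. Control Optim., 53 (2015).
\bibitem{CIL} M. G. Crandall, H. Ishii, and P.-L. Lions, \emph{User's guide to viscosity solutions of second order partial differential equations}, Bull. Amer. Math. Soc., 27 (1992).
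\bibitem{ET} N. El Karoui and X. Tan, \emph{Capacities, measurable selection and dynamic programming}, Parts I and II, arXiv:1310.3363 and arXiv:1310.3364.
\bibitem{KS} I. Karatzas and W. D. Sudderth, \emph{The controller-and-stopper game for a linear diffusion}, Ann. Probab., 29 (2001).
\bibitem{KZ} I. Karatzas and I.-M. Zamfirescu, \emph{Martingale approach to stochastic differential games of control and stopping}, Ann. Probab., 36 (2008).
\bibitem{Ko} E. Kohlberg, \emph{Repeated games with absorbing states}, Ann. Statist., 2 (1974).
\bibitem{KuSt} T. G. Kurtz and R. H. Stockbridge, \emph{Existence of Markov controls and characterization of optimal Markov controls}, SIAM J. Control Optim., 36 (1998).
\bibitem{LR} R. Laraki and J. Renault, \emph{Acyclic gambling games}, Math. Oper. Res., 45 (2020).
\bibitem{LV} X. Li and X. Venel, \emph{Recursive games: uniform value, Tauberian theorem and the Mertens conjecture}, Internat. J. Game Theory, 45 (2016).
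\bibitem{LiRo} T. Lindvall and L. C. G. Rogers, \emph{Coupling of multidimensional diffusions by reflection}, Ann. Probab., 14 (1986).
\bibitem{MS} A. Maitra and W. D. Sudderth, \emph{The gambler and the stopper}, in Statistics, Probability and Game Theory: Papers in Honor of David Blackwell, IMS, 1996.
\bibitem{MN} J.-F. Mertens and A. Neyman, \emph{Stochastic games}, Internat. J. Game Theory, 10 (1981).
\bibitem{MNR} J.-F. Mertens, A. Neyman, and D. Rosenberg, \emph{Absorbing games with compact action spaces}, Math. Oper. Res., 34 (2009).
\bibitem{Ne} A. Neyman, \emph{Continuous-time stochastic games}, Games Econom. Behav., 104 (2017).
\bibitem{NZ} M. Nutz and J. Zhang, \emph{Optimal stopping under adverse nonlinear expectation and related games}, Ann. Appl. Probab., 25 (2015).
\bibitem{Pe} M. Perninge, \emph{Feedback stopping rules in path-dependent controller-stopper games}, arXiv:2607.22882 (2026).
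\bibitem{QR} M. Quincampoix and J. Renault, \emph{On the existence of a limit value in some nonexpansive optimal control problems}, SIAM J. Control Optim., 49 (2011).
\bibitem{Re} J. Renault, \emph{Uniform value in dynamic programming}, J. Eur. Math. Soc., 13 (2011).
\bibitem{RV} J. Renault and X. Venel, \emph{Long-term values in Markov decision processes and repeated games, and a new distance for probability spaces}, Math. Oper. Res., 42 (2017).
\bibitem{RSV} D. Rosenberg, E. Solan, and N. Vieille, \emph{Blackwell optimality in Markov decision processes with partial observation}, Ann. Statist., 30 (2002).
\bibitem{Ta} F. Takens, \emph{Heteroclinic attractors: time averages and moduli of topological conjugacy}, Bol. Soc. Brasil. Mat., 25 (1994).
\bibitem{VZ} X. Venel and B. Ziliotto, \emph{Strong uniform value in gambling houses and partially observable Markov decision processes}, SIAM J. Control Optim., 54 (2016).
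\bibitem{Vi} G. Vigeral, \emph{A zero-sum stochastic game with compact action sets and no asymptotic value}, Dyn. Games Appl., 3 (2013).
\bibitem{Zi} B. Ziliotto, \emph{Zero-sum repeated games: counterexamples to the existence of the asymptotic value and the conjecture $\operatorname{maxmin}=\lim v_n$}, Ann. Probab., 44 (2016).
\end{thebibliography}

\end{document}
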